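# Sharp limits for estimating the ANOVA components of a nonparametric concurrent regression model

Claude

*Autonomous unpublished manuscript*

The concurrent regression model of Zhai, Wang and Wang uses a Gaussian kernel on a function space to split a regression function into an intercept, two main effects and an interaction. Estimates of these components were known to be consistent, but no rate was known. We study their minimax mean squared errors over a ball of the model space. The covariate has the same law at all times, and we take the worst case over its dependence in time. For no covariate law are all four risks $o(n^{-(\sqrt5-1)/2})$, and a bounded covariate attains the order $n^{-(\sqrt5-1)/2}$. This follows from a sharp trade-off between predicting the response and decomposing it. We also find the exact order of the risks when the covariance eigenvalues follow a power law $j^{-a}$ and the standardized principal component scores are iid, have all moments, and take at least three values. The order is $n^{-1/(2a)}(\log n)^{3/4}\exp(-\sqrt{b\log n})$ with an explicit $b$. Smoother covariates therefore make the decomposition harder.

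**Keywords and phrases:** Concurvity, Function-on-function regression, Gaussian kernel, Minimax lower bound, Smoothing spline ANOVA.

## 1. INTRODUCTION

Functional regression is used both to predict a response and to attribute it to time, to covariates and to their interaction. Smoothing spline ANOVA (SS ANOVA) serves both purposes [9]. Zhai, Wang and Wang [18] brought it to the model

$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n, \tag{1}$$

in which the covariate at each time is a vector of functions. They model the functional argument in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel. Their decomposition of $f$ rests on the absence of nonzero constants from this space.

Theorem 3 of [18] bounds the excess risk by $O_p(\lambda)$ when $\lambda\to0$ and $\lambda^6n\to\infty$. It also gives consistency in the RKHS norm, and hence consistency of the components, without a rate. Standard arguments improve the prediction bound to $n^{-1/2}$. The components, from which both data analyses in [18] draw their conclusions, are a different matter. Constants can be approximated from within the Gaussian RKHS, so a main effect of time can imitate an interaction. This is a form of concurvity [2] created by the kernel itself. We ask how far any estimator can improve on consistency.

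Rates are well understood for ANOVA components defined by orthogonality under the design [15, 8], but the components in [18] are not of that kind. On Euclidean sets with interior, the exclusion of constants from the Gaussian RKHS is classical [14, 10]. The closest work is that of Dette and Zhigljavsky [5], who link this exclusion to estimating a constant mean and compute the variance of estimators based on noise-free derivatives on the line. Qaqish, Banerjee and Li [12] obtain logarithmic minimax rates for Gaussian covariance parameters in finite dimension, with a known mean. Eigenvalues of Gaussian kernels in high and infinite dimension are studied in [7, 13], but eigenvalues alone do not determine the risks considered here. To our knowledge, no rates for these components are available with functional covariates.

This paper makes three contributions. First, we prove that the cost of approximating a constant never exceeds the effective dimension of the kernel. This extends, for Gaussian kernels, a matrix inequality of Vybíral [17]. It implies that a prediction risk $O(n^{-p})$, with $1/2<p<1$, forces component risks of order at least $n^{-(1-p)/p}$. The trade-off is sharp and gives the exponent $(\sqrt5-1)/2$.

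Second, we show that independent scores with bounded fourth moments always make the component risks larger in order than $n^{-1/2}$. Under the conditions stated in the abstract, we determine their exact order. Third, for bounded dependent scores with variances $j^{-a}$, we show that the best possible exponent for the intercept and the time effect is $1/(2a-1)$, in place of $1/(2a)$.

Section 2 defines the risks, and Section 3 reduces them to an approximation problem. Section 4 states the main results. Section 5 applies them to the procedures of [18]. Proofs are in the Appendix.

## 2. MODEL SPACE AND MINIMAX RISKS

Let $\mathbb U=L^2[0,1]^q$, with norm $|\cdot|$, and write $x(t)$ for $\boldsymbol x(t,\cdot)\in\mathbb U$. Let $\mathcal G$ be the RKHS on $\mathbb U$ of

$$K(u,u')=\exp(-|u-u'|^2/2).$$

Its elements vanish as $|u|\to\infty$, so it contains no nonzero constant. Let $\mathcal W$ be the second-order Sobolev space on $[0,1]$, with squared norm $(\int\psi)^2+(\int\psi')^2+\int(\psi'')^2$.

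The model space of [18] is $\mathcal W\otimes(\{1\}\oplus\mathcal G)$. Each element is uniquely $f(t,u)=\alpha(t)+g(t,u)$, with $\alpha\in\mathcal W$ and $g\in\mathcal W\otimes\mathcal G$. Its intercept, main effects and interaction are

$$f_0=\int_0^1\alpha,\qquad f_1=\alpha-f_0,\qquad f_2=\int_0^1g(t,\cdot)\,dt,\qquad f_3=g-f_2.$$

The penalty of [18], with equal weights, is $J(f)=\int(\alpha'')^2+\|g\|^2_{\mathcal W\otimes\mathcal G}$. The Poincaré inequality gives $\int\psi^2\le\|\psi\|^2_{\mathcal W}$, and therefore

$$\int_0^1\|g(t,\cdot)\|_{\mathcal G}^2\,dt\le J(f). \tag{2}$$

Fix a Borel probability measure $\mu$ on $\mathbb U$. Let $\mathcal P(\mu)$ consist of the models (1) in which:

- $J(f)\le1$;
- the pairs $(x_i,\epsilon_i)$ are iid measurable processes, and $x_i(t)$ has law $\mu$ for every $t$;
- $\epsilon_i$ is independent of $x_i$, has mean zero, and satisfies $\int E\epsilon_i(t)^2dt\le1$.

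By scaling, replacing the two bounds $1$ by other positive numbers changes only constants. Define

$$R_{n,k}=\inf_{\hat f_k}\sup_{\mathcal P(\mu)}E\|\hat f_k-f_k\|^2_{L^2(dt\times\mu)},\qquad k=0,1,2,3.$$

The prediction risk $R_n$ is defined in the same way for $f$ itself.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Let $T$ be the integral operator with kernel $K$ on this space. Its eigenvalues $\nu_1\ge\nu_2\ge\cdots$ sum to one. The effective dimension [3] is

$$N(\lambda)=\sum_l\frac{\nu_l}{\nu_l+\lambda}\le\frac1\lambda.$$

We measure the cost of approximating a constant by

$$M(\lambda)=\min_{g\in\mathcal G}\Big\{\|g\|_{\mathcal G}^2+\frac{\|1-g\|^2}{\lambda}\Big\}
=\langle1,(T+\lambda)^{-1}1\rangle
=\max_{v\ne0}\frac{\langle1,v\rangle^2}{\langle v,(T+\lambda)v\rangle}. \tag{3}$$

The minimum is attained at $g_\lambda=T(T+\lambda)^{-1}1$, and the maximum at $v_\lambda=(T+\lambda)^{-1}1/M(\lambda)$. The function $M$ is convex and decreasing, $\lambda M(\lambda)$ is nondecreasing, and $M(1)\ge1/2$. Translating $\mu$ changes neither $M$ nor $N$.

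## 3. ESTIMATION

Let $\mathbf K_t$ be the matrix with entries $K(x_i(t),x_j(t))$. We estimate $\alpha$ by generalized least squares at each time:

$$\hat\alpha(t)=\sum_{i=1}^nw_i(t)y_i(t),\qquad
w(t)=\frac{(\mathbf K_t+I)^{-1}\mathbf 1}{\mathbf 1^T(\mathbf K_t+I)^{-1}\mathbf 1}. \tag{4}$$

This requires neither tuning nor knowledge of $\mu$.

The estimator of $g$ uses $\mu$ and a parameter $\lambda$. Compute $\hat\alpha$ from $\lfloor n/2\rfloor$ subjects, let $S$ index the others, and put

$$\hat g(t,\cdot)=(T+\lambda)^{-1}\frac1{|S|}\sum_{i\in S}\{y_i(t)-\hat\alpha(t)\}K(x_i(t),\cdot). \tag{5}$$

Averaging and centering in $t$ then give estimates of the four components.

The following reduction uses the modulus of continuity method of [6] and standard testing bounds [16].

**Proposition 1.** *For every $\mu$ there are constants $c,C>0$ such that, for $n\ge2$ and $1/n\le\lambda\le1$,*

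$$\frac c{M(1/n)}\le R_{n,k}\le\frac C{M(1/n)},\qquad k=0,1,$$

$$\frac c{M(1/n)}\le R_{n,k}\le C\Big\{\frac1{M(1/n)}+\lambda+\frac{N(\lambda)}n\Big\},\qquad k=2,3,$$

$$e^{-1}\max_m\min(\nu_m,m/n)\le R_n\le C\Big\{\lambda+\frac{N(\lambda)}n\Big\}.$$

*The estimators (4) and (5) attain the upper bounds.*

In particular, $R_n=O(n^{-1/2})$ for every $\mu$. It remains to determine how large $M$ can be.

## 4. STATISTICAL PROPERTIES

We begin with arbitrary covariate laws.

**Theorem 1.** *For every $\mu$ and every $\lambda>0$, we have $M(\lambda)\le N(\lambda)$.*

Equality holds for a point mass. If $\mu$ has $m$ atoms with kernel matrix $\mathbf K$, letting $\lambda\downarrow0$ gives $\mathbf 1^T\mathbf K^{-1}\mathbf 1\le m$. This is the Gaussian case of Corollary 2 in [17]. Since $\lambda N(\lambda)\to0$, Theorem 1 also shows that $nR_{n,k}\to\infty$ for every $\mu$ and every $k$. Not even the intercept has a parametric rate.

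Prediction is easy when $N$ is small, whereas decomposition is easy when $M$ is large. Theorem 1 puts these two goals in conflict.

**Theorem 2.** *Let $1/2<p<1$ and $p_*=(\sqrt5-1)/2$.*

*(i) If $R_n=O(n^{-p})$, then $R_{n,k}\ge cn^{-(1-p)/p}$ for some $c>0$ and all $k$ and $n\ge2$.*

*(ii) There is a law supported in $\{|u|\le2\}$ with $R_n\asymp n^{-p}$ and $R_{n,0}\asymp R_{n,1}\asymp n^{-(1-p)/p}$.*

*(iii) Every $\mu$ satisfies $\limsup_n n^{p_*}\max_kR_{n,k}>0$. The law in (ii) with $p=p_*$ has $R_{n,k}\asymp n^{-p_*}$ for all four components.*

The usual models for functional covariates do not reach this limit. Let $\{e_j\}$ be an orthonormal basis of $\mathbb U$, and let $\mu$ be the law of

$$X=EX+\sum_j\sqrt{\tau_j}\,\xi_je_j,\qquad E\xi_j=0,\quad E\xi_j^2=1,\quad \sum_j\tau_j<\infty. \tag{6}$$

**Theorem 3.** *Suppose that the scores $\xi_j$ in (6) are independent.*

*(i) If $\sup_jE\xi_j^4<\infty$, then $n^{1/2}R_{n,k}\to\infty$ for every $k$.*

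*(ii) Suppose that the scores are identically distributed, have all moments, and satisfy*

$$\kappa=E\xi_1^4-(E\xi_1^3)^2-1>0.$$

*Suppose also that $\tau_j=\beta j^{-a}\{1+O(j^{-\delta})\}$, where $a>1$ and $\beta,\delta>0$. Put $b=a^{-1}(\kappa\beta^2/2)^{1/(2a)}$. Then, for some $C_\mu>0$,*

$$M(\lambda)\sim C_\mu\,\lambda^{-1/(2a)}\{\log(1/\lambda)\}^{-3/4}\exp\big\{\sqrt{b\log(1/\lambda)}\big\}\qquad(\lambda\downarrow0). \tag{7}$$

*Consequently, for every $k$,*

$$R_{n,k}\asymp n^{-1/(2a)}(\log n)^{3/4}\exp\big(-\sqrt{b\log n}\big).$$

For example, if $x(t,\cdot)$ is a standard Brownian motion in its second argument, the order is

$$n^{-1/4}(\log n)^{3/4}\exp\big\{-\sqrt{(\log n)/(2\pi)}\big\}.$$

The law of the scores enters the order only through $\kappa$, which vanishes exactly for two-point laws. In that case $X$ lies on a sphere, and the kernel section at its center is constant on the support. Then $M$ is bounded, and no component has a vanishing minimax risk.

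The shape of (7) is familiar from Oppenheim's count of multiplicative partitions [11], a count that also arises in approximation with infinitely many variables [4]. The main step here is to identify the factors of the corresponding infinite product for a general score law.

Dependence among the scores can change the exponent.

**Theorem 4.** *Let $\tau_j=j^{-a}$ with $a>1$, and let the scores in (6) be uniformly bounded but otherwise arbitrary. Then $R_{n,k}\ge c_sn^{-s}$ for every $s>1/(2a-1)$ and every $k$. There are uniformly bounded, uncorrelated scores for which $R_{n,0}+R_{n,1}=O(n^{-1/(2a-1)})$.*

The least favorable covariates in Proposition 1 do not vary in time. The next result shows that the component lower bounds persist for time-varying covariates in two common settings.

**Theorem 5.** *In each of the following settings, the minimax risk of every component over $J(f)\le1$ satisfies the stated bound for $n\ge3$.*

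*(i) The covariate is any process with $x(t)\sim\mu$ for all $t$, and each response is observed at $m$ fixed times with iid $N(0,1)$ errors. The risk is at least $c/\{mM(1/n)\}$.*

*(ii) The covariate is $x(t)=\sum_j\sqrt{\tau_j}\xi_j(t)e_j$, where $\sum_j\tau_j<\infty$ and the $\xi_j$ are iid centered Gaussian processes with unit variance and $E\{\xi_j(t)-\xi_j(t')\}^2\le C(t-t')^2$. Whole curves are observed with independent errors $\sqrt{2/3}\{\gamma+B(t)\}$, where $\gamma\sim N(0,1)$ is independent of the Brownian motion $B$. The risk is at least $c/\{M(1/n)\log n\}$.*

## 5. APPLICATIONS

### 5.1 Penalized least squares

Let $f_{P,\lambda}$ minimize the population squared loss plus $\lambda J$. Theorem 3 of [18] locates the penalized estimate within $O_p(\lambda^{3/2})$ of this function.

**Proposition 2.** *Under the assumptions of Theorem 3(ii), for all small $\lambda$,*

$$\sup_{\mathcal P(\mu)}\{(f_{P,\lambda})_0-f_0\}^2\ge\frac1{6M(\lambda)}.$$

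In the range $\lambda^6n\to\infty$, the worst-case squared bias of the intercept of $f_{P,\lambda}$ is thus at least $n^{-1/(12a)-o(1)}$. Estimator (4) has risk $n^{-1/(2a)+o(1)}$.

### 5.2 Cosine diagnostics

For a function $\phi(t,u)$, let $\phi^\circ$ be the curve $\phi(t,x(t))$ minus its time average. The population version of the interaction diagnostic in [18] is

$$\pi_3=E\int f_3^\circ f^\circ\Big/E\int(f^\circ)^2.$$

**Proposition 3.** *For every $\mu$ and all large $n$, the minimax mean squared error for $\pi_3$ is at least $c/M(1/n)$. This holds over the models in $\mathcal P(\mu)$ with $E\int(f^\circ)^2\ge1/13$.*

These limits belong to the decomposition used in [18]. If $g(t,\cdot)$ is instead centered under a known $\mu$, the components become orthogonal projections of $f$ and can be estimated at the prediction rate.

## APPENDIX

We use the following two-point bound. Suppose that a Hilbert-valued parameter equals $\phi_0\pm\phi$ under laws with densities $p_\pm$. The average of the two mean squared errors of any estimator is at least

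$$|\phi|^2\int\frac{2p_+p_-}{p_++p_-}\ge|\phi|^2\Big(\int\sqrt{p_+p_-}\Big)^2.$$

Suppose further that the errors are Gaussian and that the two conditional mean responses of a subject differ by $2\Delta$. Write $|\cdot|_*$ for the Cameron–Martin norm of the errors. The conditional affinity is $\exp(-|\Delta|_*^2/2)$, so Jensen's inequality gives the lower bound

$$|\phi|^2\exp\{-nE|\Delta|_*^2\}. \tag{8}$$

*Proof of Proposition 1.* We start with the lower bounds. For $\lambda\le1$, put $\theta=M(\lambda)^{-1/2}$ and $h=1-g_\lambda$, and consider

$$f_\pm(t,u)=\pm\theta\psi(t)h(u),\qquad \psi(t)=1\ \text{ or }\ \psi(t)=t-\tfrac12. \tag{9}$$

By (3), $J(f_\pm)\le1$ and $\theta^2\|h\|^2\le\lambda$.

The first choice of $\psi$ gives $f_0=\pm\theta$ and $f_2=\mp\theta g_\lambda$. The second gives $f_1=\pm\theta\psi$ and $f_3=\mp\theta\psi g_\lambda$. Moreover, $\|g_\lambda\|\ge\langle1,g_\lambda\rangle\ge\langle1,T1\rangle/2>0$.

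Take $x(t)\equiv X\sim\mu$ and $\epsilon=\gamma\psi/(\int\psi^2)^{1/2}$, with $\gamma\sim N(0,1)$. Then $E|\Delta|_*^2\le\lambda$. Taking $\lambda=1/n$ in (8) proves the four component lower bounds.

For prediction, let $\chi_l$ be orthonormal eigenfunctions of $T$, and suppose that $\nu_m>0$. Consider the functions $d\sum_{l\le m}\pm\chi_l$, where $d^2=\min(\nu_m/m,1/n)$. They satisfy $J\le1$. Use the covariate above and $\epsilon(t)\equiv\gamma$. Averaging over the signs and applying (8) to each coordinate gives $R_n\ge e^{-1}md^2$.

We turn to the upper bounds. The weights (4) minimize $w^T(\mathbf K_t+I)w$ subject to $\sum_iw_i=1$. Let $V$ be the minimum. The law of $\mathbf K_t$ does not depend on $t$, so the reproducing property and (2) give

$$E\int(\hat\alpha-\alpha)^2\le E[w^T\mathbf K_tw]+E|w|^2=EV.$$

Fix $t$, and write $X_i=x_i(t)$ and $v=v_{1/n}$. Then $Ev(X_i)=1$ and

$$\langle v,Tv\rangle+\|v\|^2/n=1/M(1/n).$$

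Let $\bar v$ be the sample mean of the $v(X_i)$. The weights $\tilde w_i=\{v(X_i)+1-\bar v\}/n$ sum to one, and $E|\tilde w|^2\le\|v\|^2/n$. In $\mathcal G$ we have

$$\sum_i\tilde w_iK(X_i,\cdot)=Tv+\Big\{\frac1n\sum_iv(X_i)K(X_i,\cdot)-Tv\Big\}+\frac{1-\bar v}n\sum_iK(X_i,\cdot).$$

The first term has squared norm $\langle v,Tv\rangle$. Each of the other two has mean squared norm at most $\|v\|^2/n$. The triangle inequality yields $EV\le9/M(1/n)$, which settles $k=0,1$.

For (5), condition on the first subsample. Put $D_t=\alpha(t)-\hat\alpha(t)$ and $g^t=g(t,\cdot)$. The bound just proved gives $\int ED_t^2\le27/M(1/n)\le54$.

We have $E\|(T+\lambda)^{-1}K(X,\cdot)\|^2\le N(\lambda)$ and $|g^t(u)|\le\|g^t\|_{\mathcal G}$. Hence the conditional variance of $\hat g(t,\cdot)$ is at most

$$\frac{2N(\lambda)}n\big\{(\|g^t\|_{\mathcal G}+|D_t|)^2+E\epsilon(t)^2\big\}.$$

The conditional biases of $\hat g$ and of $\hat\alpha+\hat g$ are, respectively,

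$$-\lambda(T+\lambda)^{-1}g^t+D_tg_\lambda,\qquad -\lambda(T+\lambda)^{-1}g^t-D_t(1-g_\lambda).$$

The common first term has squared norm at most $\lambda\|g^t\|_{\mathcal G}^2/4$. Also $\|g_\lambda\|\le1$ and $\|1-g_\lambda\|^2\le\lambda M(\lambda)\le\lambda M(1/n)$. Taking expectations and integrating in $t$ proves the remaining bounds. □

*Proof of Theorem 1.* Let $K_0(u,u')=\exp(-|u-u'|^2/4)$, let $T_0$ be its integral operator, and let $\varphi$ be a feature map for $K_0$. Each $\varphi(u)$ is a unit vector. As in [17], we exploit the identity $K=K_0^2$. It makes $\varphi\otimes\varphi$ a feature map for $K$. Thus every Hilbert–Schmidt operator $G$ defines a function

$$g(u)=(\varphi(u),G\varphi(u)),\qquad \|g\|_{\mathcal G}\le\|G\|_{\rm HS}. \tag{10}$$

The operator $\Sigma=E\varphi(X)\otimes\varphi(X)$ has the same nonzero eigenvalues $\omega_l$ as $T_0$. Take $G=\Sigma(\Sigma+\lambda)^{-1}$. Since $\{1-g(u)\}^2\le|(I-G)\varphi(u)|^2$, formula (3) gives

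$$M(\lambda)\le\sum_l\frac{\omega_l^2}{(\omega_l+\lambda)^2}+\sum_l\frac{\lambda\omega_l}{(\omega_l+\lambda)^2}=\operatorname{tr}F(T_0),\qquad F(z)=\frac z{z+\lambda}.$$

It remains to compare $T_0$ with $T$. The comparison is an instance of majorization for Schur products [1], and we give a direct proof. Let $W(u)=2^{-1/2}\sum_j\gamma_j(u,e_j)$, with iid standard normal $\gamma_j$. Almost surely this series converges for $\mu$-almost every $u$. Let $U$ be multiplication by $e^{iW}$ on complex $L^2(\mu)$. Then $T=E[UT_0U^*]$.

Choose a complete orthonormal eigenbasis $\{\chi_l\}$ of $T$. By concavity of $F$,

$$F(\langle\chi_l,T\chi_l\rangle)\ge E\langle U^*\chi_l,F(T_0)U^*\chi_l\rangle.$$

Summing over $l$ gives $N(\lambda)\ge\operatorname{tr}F(T_0)$. □

*Proof of Theorem 2.* (i) Suppose that $R_n\le Cn^{-p}$. For large $m$, take $n=\lfloor\{m/(3C)\}^{1/(1-p)}\rfloor$. Then $m/n>eCn^{-p}$, so Proposition 1 forces

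$$\nu_m\le eCn^{-p}=O(m^{-p/(1-p)}).$$

Therefore $N(\lambda)=O(\lambda^{-(1-p)/p})$. Theorem 1 and Proposition 1 give the claim.

(ii) Put $a=p/(1-p)>1$. Give mass $p_j\propto j^{-a}$ to $u_j=r_je_j$, where $r_j=1$ for odd $j$ and $r_j=2$ for even $j$. With $c_j=e^{-r_j^2/2}$,

$$K(u_j,u_l)=c_jc_l+(1-c_j^2)\,1_{\{j=l\}}.$$

So $T$ is a positive rank-one perturbation of the diagonal operator with entries $p_j(1-c_j^2)$. Interlacing gives $\nu_j\asymp j^{-a}$. Hence $N(\lambda)\asymp\lambda^{-1/a}$ and $R_n\asymp n^{-a/(a+1)}=n^{-p}$.

Define $v(u_j)=(-1)^j/(c_jp_j)$ for $j\le2m$, and $v=0$ elsewhere. The rank-one part annihilates $v$. Thus

$$\langle1,v\rangle=m(e^2-e^{1/2}),\qquad \langle v,Tv\rangle\le Cm,\qquad \|v\|^2\le Cm^{a+1}.$$

Taking $m\asymp\lambda^{-1/a}$ in (3) gives $M(\lambda)\ge c\lambda^{-1/a}$. Theorem 1 supplies the reverse bound, and Proposition 1 finishes the proof.

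(iii) Note that $(1-p_*)/p_*=p_*$. If all four risks were $o(n^{-p_*})$, adding the estimators would give $R_n=O(n^{-p_*})$. This contradicts (i). For the example, use Proposition 1 with $\lambda=n^{-p_*}$. □

For Theorem 3, let $\Lambda\in[0,1]$ have the spectral law of $T$ at the function $1$, so that $E\phi(\Lambda)=\langle1,\phi(T)1\rangle$. Then

$$M(\lambda)=E(\Lambda+\lambda)^{-1}.$$

Theorem 1 gives $\lambda M(\lambda)\to0$, so $\Lambda>0$ almost surely. Put $Z(s)=E\Lambda^{s-1}$. Let $\Lambda_j$, $M_j$ and $Z_j$ be the corresponding objects for the real variable $\sqrt{\tau_j}\xi_j$, with the $\Lambda_j$ independent.

For independent copies $X^{(0)},\dots,X^{(k)}$ of $X$, independence of the scores gives

$$E\Lambda^k=E\prod_{i=1}^kK(X^{(i-1)},X^{(i)})=\prod_jE\Lambda_j^k.$$

Moments determine laws on $[0,1]$, so $\Lambda$ has the law of $\prod_j\Lambda_j$. Consequently,

$$Z(s)=\prod_jZ_j(s). \tag{11}$$

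This holds for real $s<1$ by monotone convergence. It holds for complex $s$ with $\Re s<1$ and $Z(\Re s)<\infty$ by dominated convergence.

**Lemma 1.** *Let $\xi$ have mean zero, variance one, all moments and $\kappa>0$. Let $Z_\tau$ be the transform associated with $\sqrt\tau\xi$. Then $Z_\tau$ is finite and analytic on $0<\Re s<1$. For fixed $s_0\in(0,1/2)$, uniformly on $s_0\le\Re s\le1/2$ as $\tau\downarrow0$,*

$$Z_\tau(s)=1+\tfrac12(\kappa\tau^2/2)^s+O\{(1+|s|)\tau+\tau^{5s_0/2}\}.$$

*Proof.* In this proof, $T$, $M$ and $N$ refer to $\sqrt\tau\xi$. We work in $L^2$ of the law of $\xi$, where

$$T=\sum_{k\ge0}\phi_k\otimes\phi_k,\qquad \phi_k(y)=\tau^{k/2}y^ke^{-\tau y^2/2}/\sqrt{k!}.$$

Let $\ell_0\ge\ell_1\ge\cdots$ be the positive eigenvalues, with eigenfunctions $\chi_k$. Put $d_k=\langle1,\chi_k\rangle^2/\ell_k$, so that $Z_\tau(s)=\sum_kd_k\ell_k^s$.

*The terms $k\ge3$.* Let $\Pi$ be Poisson with random mean $\tau\xi^2$. Then

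$$\sum_{l\ge k}\ell_l\le\sum_{l\ge k}\|\phi_l\|^2=P(\Pi\ge k)\le\tau^kE\xi^{2k}/k!.$$

In particular, $\ell_k=O(\tau^k)$ for each fixed $k$. All moments of $\Pi$ are bounded when $\tau$ is bounded. Theorem 1 therefore gives, for every $\varepsilon>0$ and $\lambda\le1$,

$$\sum_{\ell_k\ge\lambda}d_k\le2M(\lambda)\le2\min_k\{k+P(\Pi\ge k)/\lambda\}\le C_\varepsilon\lambda^{-\varepsilon}.$$

Integration against $s\lambda^{s-1}d\lambda$ shows that $Z_\tau(s)<\infty$ for real $s>0$, which gives analyticity. With $\varepsilon=s_0/6$, it also gives

$$\sum_{k\ge3}d_k\ell_k^{s_0}=O(\ell_3^{5s_0/6})=O(\tau^{5s_0/2}).$$

*The terms $k=0,1$.* We have $0\le1-T1(y)\le\tau(y^2+1)/2$. Hence $\ell_0\ge1-\tau$ and $\|1-T1\|=O(\tau)$. Since $\ell_1=O(\tau)$, it follows that $\sum_{k\ge1}\langle1,\chi_k\rangle^2=O(\tau^2)$. Thus $d_0\ell_0^s=1+O\{(1+|s|)\tau\}$.

Next,

$$\|\phi_0\|^2=1+O(\tau),\qquad \|\phi_1\|^2=\tau+O(\tau^2),\qquad \langle\phi_0,\phi_1\rangle=O(\tau^{3/2}).$$

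Since $T\ge\phi_0\otimes\phi_0+\phi_1\otimes\phi_1$, we obtain $\ell_1\ge\tau/2$ for small $\tau$. Hence $d_1=O(\tau)$.

*The term $k=2$.* Let $Q$ project onto $\{\chi_0,\chi_1\}^\perp$, and let $T'=\sum_{k\ge2}\phi_k\otimes\phi_k$. Both $QT$ and $T'$ have operator norm $O(\tau^2)$. For $k=0,1$,

$$\|\phi_k\|^2Q\phi_k=QT\phi_k-QT'\phi_k-\langle\phi_0,\phi_1\rangle Q\phi_{1-k}.$$

The case $k=0$ gives $\|Q\phi_0\|=O(\tau^2)$. The case $k=1$ then gives $\|Q\phi_1\|=O(\tau^{3/2})$.

In $L^2$ we have

$$1=\phi_0+\tau y^2/2+O(\tau^2),\qquad y=\tau^{-1/2}\phi_1+O(\tau).$$

So $Q1$ and $Qy$ are $O(\tau)$. Since $1,y$ are orthonormal and $I-Q$ has rank two, $Q$ is within $O(\tau)$ of the projection onto $\{1,y\}^\perp$.

That projection sends $y^2$ to $P(y)=y^2-(E\xi^3)y-1$, and $\|P\|^2=\kappa$. Consequently,

$$Q1=\tfrac\tau2P+O(\tau^2),\qquad Q\phi_2=\tfrac\tau{\sqrt2}P+O(\tau^2),\qquad QTQ=\tfrac{\tau^2}2P\otimes P+O(\tau^3).$$

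It follows that $\ell_2=\kappa\tau^2/2+O(\tau^3)$.

Put $Q'=Q-\chi_2\otimes\chi_2$. The norm of $Q'TQ'$ is $O(\tau^3)$, so $\|Q'P\|^2=O(\tau)$ and $\|Q'1\|^2=O(\tau^3)$. Therefore

$$\langle1,\chi_2\rangle^2=\|Q1\|^2-\|Q'1\|^2=\kappa\tau^2/4+O(\tau^3).$$

Thus $d_2=1/2+O(\tau)$. Adding the contributions proves the lemma. □

*Proof of Theorem 3.* (i) Fix $j$ with $\tau=\tau_j>0$. The bound on $1-T1$ used in Lemma 1 gives

$$E(1-\Lambda_j)\le\tau,\qquad P(\Lambda_j<1/2)\le4E(1-\Lambda_j)^2\le C\tau^2.$$

Only the fourth moment is needed here.

For $r\ge1$, expand $e^{-y^2/(2r^2)}$ in the orthonormal basis $y^ke^{-y^2/2}/\sqrt{k!}$ of the Gaussian RKHS on the line. Its squared norm is $\{1-(1-r^{-2})^2\}^{-1/2}\le r$. Using this function in (3) gives $M_j(\lambda)\le r+C\tau^2/(r^4\lambda)$. Hence $M_j(\lambda)\le C(\tau^2/\lambda)^{1/5}$ for $\lambda\le\tau^2$.

The identity $\pi z^{-1/2}=\int_0^\infty\lambda^{-1/2}(z+\lambda)^{-1}d\lambda$ now gives

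$$\pi E[\Lambda_j^{-1/2};\Lambda_j<1/2]\le\int_0^{\tau^2}\lambda^{-1/2}M_j(\lambda)\,d\lambda+C\tau^2\int_{\tau^2}^\infty\lambda^{-3/2}d\lambda\le C\tau.$$

Also $z^{-1/2}\le2-z$ on $[1/2,1]$. Thus $Z_j(1/2)\le1+C\tau_j$, and (11) shows that $E\Lambda^{-1/2}<\infty$. Dominated convergence gives $\lambda^{1/2}M(\lambda)\to0$. Proposition 1 proves (i).

(ii) Put $s_0=1/(2a)$, $\beta_0=\kappa\beta^2/2$ and $z_j(s)=\frac12(\beta_0j^{-2a})^s$. We work on the strip $s_0\le\Re s\le1/2$, where $|z_j(s)|\le C/j$. With $\delta'=\min(a-1,\delta,1/4)$, Lemma 1 gives

$$|Z_j(s)e^{-z_j(s)}-1|\le C(1+|s|)j^{-1-\delta'}.$$

The product of the functions $Z_je^{-z_j}$ is therefore continuous on the strip, positive at $s_0$, and bounded by $e^{C(1+|s|)}$.

For $\Re s>s_0$, we have $\sum_jz_j(s)=\frac12\beta_0^s\zeta(2as)$, where $\zeta$ is the Riemann zeta function. Recall that $\zeta(z)-(z-1)^{-1}$ is entire and is $O(|z|)$ on $\Re z\ge1$. Formula (11) yields

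$$Z(s)=H(s)\exp\Big(\frac A{s-s_0}\Big),\qquad A=\frac{\beta_0^{s_0}}{4a}=\frac b4. \tag{12}$$

Here $H$ is continuous on the closed strip, $H(s_0)>0$, and $|H(s)|\le e^{C(1+|s|)}$.

Put $L=\log(1/\lambda)$, $\eta=\sqrt{A/L}$ and $\omega=\sqrt{AL}$. For large $L$, Mellin inversion of $(1+z)^{-1}$ and Fubini's theorem give

$$M(\lambda)=\frac1{2\pi}\int_{-\infty}^\infty\frac\pi{\sin\pi s}Z(s)\lambda^{-s}\,dy,\qquad s=s_0+\eta+iy.$$

With $y=\eta v$, we have

$$L(s-s_0)+\frac A{s-s_0}=2\omega-\frac{\omega v^2}{1+iv}.$$

The real part of the last term, including its sign, is $-\omega v^2/(1+v^2)$. Remove the factor $\lambda^{-s_0}e^{2\omega}/(2\pi)$ and divide the integral into three parts.

On $|y|\le\eta$, substitute $v=z/\sqrt\omega$. Dominated convergence gives

$$\Big\{\frac{\pi H(s_0)}{\sin\pi s_0}+o(1)\Big\}\eta\sqrt{\pi/\omega},\qquad\text{where }\ \eta/\sqrt\omega=A^{1/4}L^{-3/4}.$$

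On $\eta<|y|\le\log L$, formula (12) bounds the contribution by $O(L^Ce^{-\omega/2})$.

On $|y|>\log L$, use $|Z(s)|\le Z(s_0+\eta)\le Ce^\omega$ and $|\pi/\sin\pi s|\le Ce^{-\pi|y|}$. The contribution is $O(L^{-\pi})$.

The last two parts are negligible, which proves (7). Finally, $n^{-1/2}=o\{1/M(1/n)\}$. Proposition 1 with $\lambda=n^{-1/2}$ gives the order of all four risks. □

*Proof of Theorem 4.* We may assume that $EX=0$. The kernel $K_0$ has a feature map whose coordinates, indexed by finitely supported multi-indices $\mathbf k$, are

$$\varphi_{\mathbf k}(u)=e^{-|u|^2/4}\prod_j\frac{\{(u,e_j)/\sqrt2\}^{k_j}}{\sqrt{k_j!}}.$$

Almost surely $\varphi_{\mathbf k}(X)^2\le B_{\mathbf k}:=\prod_j(Cj^{-a})^{k_j}/k_j!$. For $1/a<r<1$,

$$\sum_{\mathbf k}B_{\mathbf k}^r=\prod_j\sum_{k\ge0}\frac{(Cj^{-a})^{kr}}{(k!)^r}<\infty.$$

The $l$th largest $B_{\mathbf k}$ is therefore $O(l^{-1/r})$. In (10), let $G$ project onto the $m$ coordinates with the largest $B_{\mathbf k}$. Then $\|g\|_{\mathcal G}^2\le m$ and $0\le1-g(X)\le Cm^{1-1/r}$. Hence

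$$M(\lambda)\le m+Cm^{2-2/r}/\lambda.$$

Optimizing over $m$ gives $M(\lambda)=O(\lambda^{-1/(2/r-1)})$. Taking $r$ close to $1/a$ proves the lower bound on the risks.

For the example, let $U_l$ and $\sigma_j$ be independent uniform signs. Put

$$\xi_j=\sigma_j\sqrt{1+U_l/2},\qquad 2^l\le j<2^{l+1}.$$

These scores are bounded, standardized and uncorrelated, and each $U_l$ is a function of $X$. Fix $m=2^l$ and take $v=U_le^{|X|^2/2}$. Then $\|v\|\le C$. Independence of the blocks gives

$$\langle1,v\rangle\ge\tfrac14\sum_{m\le j<2m}j^{-a}\ge cm^{1-a}.$$

Let primes denote an independent copy, and put $D=\sum_{m\le j<2m}j^{-a}\xi_j\xi_j'$. This variable is bounded uniformly in $l$. Since $EU_lU_l'=EU_lU_l'D=0$, and the other blocks contribute a bounded factor,

$$\langle v,Tv\rangle=E[U_lU_l'e^{(X,X')}]\le C\,ED^2\le Cm^{1-2a}.$$

Choosing $m\asymp\lambda^{-1/(2a-1)}$ in (3) gives $M(\lambda)\ge cm$. Apply Proposition 1. □

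*Proof of Theorem 5.* We use the alternatives (9) in both parts. In (i), $E|\Delta|_*^2\le m\lambda$. Take $\lambda=1/(nm)$ in (8), and note that $M(\lambda)\le mM(1/n)$.

For (ii), write $h=\sum_kh_k$ for the Wiener chaos expansion under $\mu$. Let $q_k$ be the mean squared $\mathcal G$-norm of the $k$th chaos component of $K(X,\cdot)$. For $k\ge1$, the reproducing property gives $\|h_k\|^2\le M(\lambda)q_k$.

If $X_\rho$ is a copy of $X$ whose scores have correlation $\rho$ with those of $X$, then

$$\sum_kq_k\rho^k=EK(X,X_\rho)=\prod_j\{1+2(1-\rho)\tau_j\}^{-1/2}.$$

The product is analytic in a disc of radius greater than one, so $q_k\le Ce^{-ck}$. Split the sum over $k$ at a large multiple of $\log(1/\lambda)$ and use $\|h\|^2\le\lambda M(\lambda)$. For $\lambda\le1/2$, this gives

$$\sum_k(1+k)\|h_k\|^2\le C\lambda M(\lambda)\log(1/\lambda). \tag{13}$$

Put $\rho=E\xi_1(t)\xi_1(t')$. Then

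$$E\{h(x(t))-h(x(t'))\}^2=2\sum_k(1-\rho^k)\|h_k\|^2\le C(t-t')^2\sum_kk\|h_k\|^2.$$

The covariate has a continuous version by Kolmogorov's criterion. The Dirichlet energies of the dyadic linear interpolants of $h(x(\cdot))$ increase with the level. By monotone convergence, this curve is almost surely absolutely continuous, with expected energy at most $C\sum_kk\|h_k\|^2$.

For the stated errors, $|\Delta|_*^2=\frac32\{\Delta(0)^2+\int(\Delta')^2\}$. So (13) gives $E|\Delta|_*^2\le C\lambda\log(1/\lambda)$. Take $\lambda=1/(n\log n)$ in (8), and use $M(\lambda)\le M(1/n)\log n$. □

*Proof of Proposition 2.* Take $f(t,u)=g^*(u)$ with $\|g^*\|_{\mathcal G}\le1$. Averaging a candidate over $t$ increases neither the loss nor the penalty, so $f_{P,\lambda}=d+g(u)$ for some $d$ and $g$. Minimizing over $g$ leaves

$$\lambda\langle g^*-d,(T+\lambda)^{-1}(g^*-d)\rangle.$$

Hence $d=\langle v_\lambda,g^*\rangle$, while $f_0=0$. Therefore

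$$\sup_{g^*}d^2=\langle v_\lambda,Tv_\lambda\rangle=\frac{M(\lambda)+\lambda M'(\lambda)}{M(\lambda)^2}.$$

Convexity and (7) give

$$-\lambda M'(\lambda)\le2\{M(\lambda/2)-M(\lambda)\}\sim2(2^{1/(2a)}-1)M(\lambda).$$

The last coefficient is less than $2(\sqrt2-1)<5/6$. □

*Proof of Proposition 3.* Let $\lambda=1/n$ and $\psi(t)=t-1/2$. Use the covariate and errors that accompany (9), with the alternatives

$$f_\pm(t,u)=\psi(t)\{1\pm\theta h(u)\}.$$

They satisfy $J\le1$. We have $\theta\le\sqrt2$, and Theorem 1 gives $\|h\|^2\le\lambda N(\lambda)\to0$. Thus $E\int(f_\pm^\circ)^2\to1/12$, and

$$\pi_3(f_\pm)=\mp\theta\,\frac{\langle1-h,\,1\pm\theta h\rangle}{\|1\pm\theta h\|^2}=\mp\theta\{1+o(1)\}.$$

Since $nE|\Delta|_*^2\le1$, the bound (8) completes the proof. □
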